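# ANNEXPAR: LEARNING REGIONS FROM THE AUDIT RESPONSES WITH UNADJUSTED COEFFICIENT INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ordinary confidence intervals in piecewise affine regression are usually justified by fixing the regions before the responses are seen. We show that this is unnecessary, and we determine what dropping it costs. AnnexPAR commits rows to a region and only then reads their residuals from that region's fit. It needs no discovery sample and discards no rows. Under homoskedastic Gaussian errors with an arbitrary mean, the unadjusted least-squares intervals are exact in finite samples, conditional on the learned partition. The cost appears as lack of fit. For $N$ uniform inputs in dimension $p$ and a mean with $J$ jump boundaries and $K$ hinge boundaries, the least attainable noise-normalized lack of fit is
$$(2+o(1))\,p\,(J+K/3)\log N .$$
The constant does not depend on the noise level, the jump heights, or the slope changes. One learner comes arbitrarily close to it without knowing $J$ or $K$. The matching lower bound covers every learner with boundedly many regions whose ordinary intervals keep conditional coverage at even one level. A router trained on an independent sample needs $N^{1-o(1)}$ extra responses to fit a jump equally well, and $N^{2/3-o(1)}$ to fit a hinge. The learned regions can be certified adequate at the same margin rate as regions fixed in advance.

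## 1 INTRODUCTION

CertifyPAR (Anonymous, 2027) reports a region's coefficients after its residuals certify that an affine fit is adequate. Residuals are independent of coefficient errors, so this decision leaves the ordinary intervals intact. The regions themselves must be frozen before the audit, typically by training on a separate sample. We ask whether residuals can also choose the regions, and how adequate the chosen regions can be.

The question looks circular, because residuals are defined only after regions are. There is also a real obstruction. If the ordinary intervals are to stay exact, the probability of choosing a partition cannot change when its regional coefficients change. A partition that fits the mean perfectly is therefore chosen no more often than it would be under pure noise.

A learner can escape this obstruction by choosing a slightly imperfect partition. If a region extends a little past a true boundary, its own residuals show where that boundary is. AnnexPAR builds such regions deliberately, and we identify how much imperfection is needed.

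Our contributions are:

1. **Exact inference on learned regions.** Adaptive residual queries preserve the conditional law of the coefficient errors (Lemma 1). With one input, a left-to-right scan has logarithmic lack of fit, with no condition on the spacing or size of the breaks (Proposition 2).
2. **The sharp cost.** The optimal lack of fit is $2p\log N$ per jump and $\tfrac23p\log N$ per hinge (Theorem 3). The converse rests on a finite-sample inequality for all valid learners (Theorem 4).
3. **Consequences for reporting.** Splitting and fission need polynomially many responses to match this fit (Proposition 5). Certification of the learned regions keeps both of CertifyPAR's error guarantees and its margin rate (Corollary 6).

## 2 RELATED WORK

**Inference after learning a partition.** Conditional methods for trees and changepoints adjust inference for a given learner (Neufeld et al., 2022; Jewell et al., 2022). Intervals of this type can have infinite expected length (Kivaranovic & Leeb, 2021). Splitting, carving, and fission divide information between selection and inference (Fithian et al., 2014; Leiner et al., 2025), and orthogonalization adds external noise (Dharamshi et al., 2026). Neufeld et al. (2026) review the resulting trade-off. We fix the full-data intervals and optimize over learners. We know of no earlier rate or constant for this problem.

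**Regions that need no adjustment.** Besides CertifyPAR, the closest work is chiseling (Cheng et al., 2025). It leaves a data-dependent subgroup undistorted by revealing only observations that have been excluded from it. Our learner partitions all rows and uses every row for estimation. Growing a region from a core by its residuals appears in Izzo et al. (2023). Our exactness argument extends the independence property of recursive residuals (Brown et al., 1975).

**Sequential detection and search.** A logarithmic amount of signal must accumulate before a change is detected (Lorden, 1971; Yakir et al., 1999). Those bounds concern stopping rules with a false-alarm constraint. Our converse assumes only coverage, and the learner need not be sequential. Our search exploits the fact that probes on the correct side of a boundary are free, as in coding with a free symbol (Verdú, 1990) and learning with outcome-dependent costs (Sabato et al., 2013).

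**Tools.** Lemma 9 is a quantitative relative of results on betting against confidence intervals (Robinson, 1979). The Hölder step in Theorem 4 follows the strong-converse method of Arimoto (1973). The pilot uses an enumeration of closed hypotheses, as in Dembo & Peres (1994).

## 3 PROBLEM SETTING

Given inputs $x_1,\dots,x_N\in\mathbb R^p$, let
$$Y=\mu+\sigma Z,\qquad Z\sim N(0,I),$$
with known $\sigma$ and unrestricted $\mu\in\mathbb R^N$. A *learner* is a possibly randomized map from the data to a partition $\widehat\pi$ of the rows into groups.

For a group $G$, let $A_G$ have rows $(1,x_i^{\mathsf T})$. Let $P_G$ project $\mathbb R^N$ onto the vectors that are affine on $G$ and zero elsewhere. Put $P_\pi=\sum_{G\in\pi}P_G$, with range $V_\pi$. The *lack of fit* is
$$\Lambda(\pi)=\|(I-P_\pi)\mu\|^2/\sigma^2=\sum_{G\in\pi}|G|\,\eta_G^2,$$
where $\eta_G$ is CertifyPAR's total root-mean-square departure in $G$.

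With $^+$ denoting the pseudoinverse, the target is $\theta_G^\circ=A_G^+\mu_G$ and its estimate is $\widehat\theta_G=A_G^+Y_G$. The *ordinary intervals* are
$$\widehat\theta_{G\ell}\pm z_{1-\gamma/2}\,\sigma\,[(A_G^{\mathsf T}A_G)^+]_{\ell\ell}^{1/2}.\tag{1}$$
Each of the following properties is required for every design, every $\mu$, and every $\pi$ of positive probability.

- A learner is **$\gamma$-valid** if, given $\widehat\pi=\pi$, each interval (1) covers its target with probability at least $1-\gamma$.
- A learner is **exact** if, given $\widehat\pi=\pi$, we have $P_\pi Z\sim N(0,P_\pi)$.

An exact learner is $\gamma$-valid for every $\gamma$.

**Regular means.** To measure fit, take independent uniform inputs on $[0,1]^p$ and $\mu_i=f(x_i)$, where
$$f(x)=\ell_{s_1(x),\dots,s_J(x)}(x)+\sum_{k=J+1}^{J+K}\beta_k\,h_k(x)\,s_k(x),\qquad s_k(x)=\mathbf 1\{h_k(x)>0\}.\tag{2}$$
All the functions $\ell$ and $h_k$ are affine. We call $f$ *regular* if:

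- the boundaries $\{h_k=0\}$ are distinct hyperplanes meeting $(0,1)^p$;
- every $\beta_k$ is nonzero;
- for each $k\le J$, $f$ jumps at some point of $(0,1)^p$ that lies on boundary $k$ and on no other.

The class includes oblique model trees with jumps at their splits and one-hidden-layer ReLU networks. A *piece* is a maximal union of positive-volume sign cells sharing one affine formula. Let $L(f)$ be the number of pieces and put $\mathsf d(f)=p(J+K/3)$. The pieces, $J$, and $K$ are determined by the almost-everywhere values of $f$.

## 4 ANNEXPAR

A *residual-query learner* reads the responses only through linear queries $\zeta_1^{\mathsf T}Y,\zeta_2^{\mathsf T}Y,\dots$. Each query, the decision to stop, and the output may depend on the inputs and on all earlier answers. There are two constraints. Every $\zeta_j$ must be orthogonal to the affine functions of $x$, and its support must end up inside a single group. Thus the learner may compare any rows, provided it never separates them afterwards.

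### 4.1 Core case: one input

Let $x_i=i/N$, fix $\alpha\in(0,1)$, and put $\lambda^2=2\log(N^2/\alpha)$. Add rows from left to right to the current segment $G$. After each addition, compute
$$T(G)=\max_{I\subseteq G}\|P_I(Y-P_GY)\|/\sigma,$$
where $I$ ranges over intervals. When $T(G)>2\lambda$, close the segment, including its last row, and start a new one.

The cut is placed at the alarm. Moving it back to the estimated break would separate rows that have already been compared.

### 4.2 Several inputs

In higher dimensions the learner locates each boundary by crossing it along $p$ thin tubes. Appendix B specifies all the constants.

**Algorithm 1** AnnexPAR: pilot, fit, sweep, and route

1. **Pilot.** Read the residuals of $\lceil\sqrt{\log N}\rceil$ rows from a common affine fit, and choose a coarse description of the boundaries. Keep these rows in one group.
2. **Cores.** For each boundary, fit an affine function on a core of rows lying safely on one side.
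3. **Sweeps.** Annex successive layers of each tube to the core's group, and read their mean residuals from the core fit. Stop at the first alarm. Interpolate the $p$ alarm positions and repeat at a finer scale.
4. **Routing.** Assign all other rows by the final boundary estimates. Compute (1) from all rows of each group.

## 5 THEORETICAL GUARANTEES

**Lemma 1** (Residual queries preserve coefficient inference)**.** *For a residual-query learner, let $U$ be the projector onto the span of its queries. Given all queries and answers, $(I-U)Z\sim N(0,I-U)$. In particular, the learner is exact. If it makes at most $Q$ queries, $\|UZ\|^2$ is stochastically at most $\chi^2_Q$.*

**Proposition 2** (Finite-sample fit with one input)**.** *The scan of Section 4.1 is exact. If $\mu$ is affine on each of $B+1$ consecutive blocks, then with probability at least $1-\alpha$ it returns at most $B+1$ segments and*
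$$\Lambda(\widehat\pi)\le32(2B+1)\log(N^2/\alpha)+18B\|\mu\|_\infty^2/\sigma^2 .$$

For the lower bound, let $f_\vartheta$ be obtained from $f$ by moving its boundaries while keeping the functions $\ell$ and the coefficients $\beta_k$ in (2). The parameter ranges over a small cube $\Theta\subset\mathbb R^{p(J+K)}$, specified in Appendix C.2. Every $f_\vartheta$ is regular, with the same $J$ and $K$.

**Theorem 3** (Sharp cost of unadjusted inference)**.** *Fix $p$, $\sigma$, and $\epsilon\in(0,1)$.*

*(a) There is a residual-query learner making at most $N^{1/4}$ queries such that, for every regular $f$,*
$$\mathbb P\big\{|\widehat\pi|=L(f),\ \ \Lambda(\widehat\pi)\le(2+\epsilon)\,\mathsf d(f)\log N\big\}\to1 .$$
*With probability tending to one, its groups differ from the true pieces in at most $N^{2/3+o(1)}$ rows, and its targets are within $N^{-2/3+o(1)}$ of the true coefficients.*

*(b) Let $f$ be regular with $J+K\ge1$, and draw $\vartheta$ uniformly from $\Theta$. For every fixed $\gamma\in(0,1)$ and $\bar L<\infty$, every sequence of $\gamma$-valid learners satisfies, under the mean $f_\vartheta$,*
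$$\mathbb P\big\{|\widehat\pi|\le\bar L,\ \ \Lambda(\widehat\pi)\le(2-\epsilon)\,\mathsf d(f)\log N\big\}\to0 .$$

Some variation in the mean is needed in (b), because a learner that ignores the responses can be right for one $f$. By bounded convergence, (a) also holds under the same random $\vartheta$, so the two parts match. In the one-input mean-shift model, least squares misplaces only $O_{\mathbb P}(1)$ rows (Hinkley, 1970). The logarithm is therefore a cost of validity.

Part (b) follows from a bound that holds for any design.

**Theorem 4** (Finite-sample converse)**.** *Let $\Gamma$ be a finite set of means and let $E>0$. Suppose each partition with $\dim V_\pi\le D$ has lack of fit at most $E$ for at most $m$ members of $\Gamma$, where $1\le m\le|\Gamma|$. There is a constant $C_\gamma$, depending only on $\gamma$, such that every $\gamma$-valid learner satisfies*
$$\frac1{|\Gamma|}\sum_{\mu\in\Gamma}\mathbb P_\mu\{\dim V_{\widehat\pi}\le D,\ \Lambda(\widehat\pi)\le E\}\le C_\gamma^{2D}\exp\Big\{-\tfrac12\Big(\sqrt{2\log(|\Gamma|/m)}-\sqrt E\Big)_+^2\Big\}.$$

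**Discovery samples.** Frozen routers also give exact intervals, but their fit is limited by the size of the discovery sample.

**Proposition 5** (Cost of a frozen router)**.** *Let $\widehat\pi$ have at most $\bar L$ groups and depend only on the inputs and on $1\le n_D\le N/\log^3N$ additional responses. There is $c>0$ such that, for large $N$, each of the following holds with probability at least $1/2$ at some $\vartheta\in\Theta$:*

1. *$\Lambda(\widehat\pi)\ge cN/n_D$, if $J\ge1$ and the discovery inputs are independent and uniform;*
2. *$\Lambda(\widehat\pi)\ge cN/n_D^{3/2}$, if $K\ge1$, even when the discovery inputs are chosen adaptively.*

*Both bounds also hold for Gaussian fission that selects from a copy of $Y$ with noise variance $\sigma^2N/n_D$.*

**Certifying the learned regions.** Fix a margin $\tau>0$ and a budget $\alpha\in(0,1)$. Consider a residual-query learner making at most $Q$ queries. Let $U_G$ project onto the queries supported in $G$, and let $F_G$ project onto the remaining residual directions in $G$. With $\chi^2_{Q,1-\alpha/2}$ denoting a chi-square quantile, put
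$$b_G=|G|\tau^2-\Big(\|U_GY\|/\sigma+\sqrt{\chi^2_{Q,1-\alpha/2}}\Big)^2 .$$
Report $G$ when $b_G>0$, $F_G\ne0$, and $\|F_GY\|^2/\sigma^2$ lies below the $\alpha/(2|\widehat\pi|)$ quantile of the noncentral law $\chi^2_{\operatorname{rank}F_G}(b_G)$.

**Corollary 6** (Reporting without a frozen router)**.** *For every design and mean, the probability of reporting a group with $\eta_G\ge\tau$ is at most $\alpha$. The intervals (1) are exact conditional on the partition and the complete reporting pattern. For the learner of Theorem 3(a) and any regular $f$, all groups are reported with probability tending to one whenever $N^{1/4}\tau\to\infty$.*

The rate $N^{-1/4}$ cannot be improved even for a frozen group of size proportional to $N$ (Anonymous, 2027, Theorem 20).

**Limits.** Exactness requires spherical Gaussian errors. It does not require correct thresholds, so it persists for unknown $\sigma$ with Student intervals from an independent pure-error sample. The sharp constant is proved for known $\sigma$, fixed $p$, and uniform inputs. The pilot in Theorem 3(a) is an enumeration, and we make no claim that it is practical. For $p>1$ the groups are row sets, polyhedral apart from the pilot and annexed rows. The converse does not apply to widened intervals. We report no experiments.

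## 6 CONCLUSION

One set of responses can choose the regions, certify them, and supply unadjusted intervals that are exact given both decisions. The regions must overshoot the true boundaries enough for their residuals to locate those boundaries. The least possible overshoot has energy $2p(J+K/3)\log N$ to first order. Curved boundaries and efficient learners for arbitrary designs remain open.

## REFERENCES

Anonymous. CertifyPAR: Adequacy certification and coefficient inference for piecewise affine regression. Submitted to ICLR, 2027.

M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47, 1993.

S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Transactions on Information Theory*, 19, 1973.

R. L. Brown, J. Durbin, and J. M. Evans. Techniques for testing the constancy of regression relationships over time. *JRSS B*, 37, 1975.

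N. Cheng, A. Spector, and L. Janson. Chiseling: Powerful and valid subgroup selection via interactive machine learning. arXiv:2509.19490, 2025.

A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22, 1994.

A. Dharamshi, R. Zou, and D. Witten. Testing hypotheses via orthogonalization. arXiv:2606.29732, 2026.

W. Fithian, D. Sun, and J. Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.

D. V. Hinkley. Inference about the change-point in a sequence of random variables. *Biometrika*, 57, 1970.

Z. Izzo, R. Liu, and J. Zou. Data-driven subgroup identification for linear regression. arXiv:2305.00195, 2023.

S. Jewell, P. Fearnhead, and D. Witten. Testing for a change in mean after changepoint detection. *JRSS B*, 84, 2022.

D. Kivaranovic and H. Leeb. On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *JASA*, 116, 2021.

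J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: Splitting a single data point. *JASA*, 120, 2025.

G. Lorden. Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics*, 42, 1971.

A. Neufeld, L. Gao, and D. Witten. Tree-values: Selective inference for regression trees. *JMLR*, 23, 2022.

A. Neufeld, R. Perry, and D. Witten. Inference conditional on selection: A review. arXiv:2604.09779, 2026.

G. K. Robinson. Conditional properties of statistical procedures for location and scale parameters. *Annals of Statistics*, 7, 1979.

S. Sabato, A. Sarwate, and N. Srebro. Auditing: Active learning with outcome-dependent query costs. *NeurIPS*, 2013.

S. Verdú. On channel capacity per unit cost. *IEEE Transactions on Information Theory*, 36, 1990.

B. Yakir, A. M. Krieger, and M. Pollak. Detecting a change in regression: First-order optimality. *Annals of Statistics*, 27, 1999.

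## APPENDIX GUIDE

| Question | Location |
|---|---|
| Why are the ordinary intervals exact? | Appendix A |
| How is the constant attained? | Appendix B |
| Why can no valid learner improve on it? | Appendix C |
| Why does certification survive learning? | Appendix D |

Throughout, we rescale so that $\sigma=1$. Constants $c,C>0$ may change between lines and never depend on $N$.

## A EXACTNESS AND THE CORE CASE

*Proof of Lemma 1.* Condition on the inputs and on any auxiliary randomness. Apply Gram–Schmidt to the queries, dropping redundant ones. This gives orthonormal vectors $e_1,e_2,\dots$, each a function of the earlier answers, that carry the same information. After the learner stops, complete them to a basis by a fixed measurable rule.

Let $U_j$ project onto the first $j$ vectors. Suppose that, given the first $j$ answers, $(I-U_j)Z\sim N(0,I-U_j)$. The vector $e_{j+1}$ is then fixed and lies in the range of $I-U_j$. Hence $e_{j+1}^{\mathsf T}Z$ is conditionally standard normal and independent of $(I-U_{j+1})Z$. By induction the supposition holds for every $j$, and the variables $e_j^{\mathsf T}Z$ are independent standard normals.

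The event of stopping at step $j$ is determined by the first $j$ answers, which gives the conditional law. Also $\|UZ\|^2\le\sum_{j\le\min(Q,N)}(e_j^{\mathsf T}Z)^2$. Finally, every query is orthogonal to $V_{\widehat\pi}$, so $P_{\widehat\pi}Z=P_{\widehat\pi}(I-U)Z$. Exactness follows. □

*Proof of Proposition 2.* The scan reads only residuals of the current segment, which is contained in a final segment. Lemma 1 gives exactness.

Each $P_I$ has rank at most two, so $\mathbb P(\|P_IZ\|>\lambda)\le e^{-\lambda^2/2}$. With probability at least $1-\alpha$, all intervals therefore satisfy $\|P_IZ\|\le\lambda$. On this event,
$$\|P_I(Z-P_GZ)\|\le2\lambda\qquad\text{for all intervals }I\subseteq G .$$
No segment inside one block raises an alarm. Hence there are at most $B$ alarms and at most $B+1$ segments.

Let $G'$ be a segment with its alarm row, if any, removed. Then $T(G')\le2\lambda$. If $I$ is the intersection of $G'$ with a block, $\mu-P_{G'}\mu$ is affine on $I$. Its norm on $I$ thus equals $\|P_I(\mu-P_{G'}\mu)\|\le4\lambda$. There are at most $2B+1$ such intersections, so they contribute at most $16(2B+1)\lambda^2$.

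It remains to extend the fit of $\mu$ on $G'$ to the alarm row. Here $n=|G'|\ge2$, since two rows have zero residual. The extrapolation weights have squared norm $(4n+2)/(n(n-1))$, so their $\ell_1$ norm is at most $\sqrt{10}$. Each alarm row contributes at most $(1+\sqrt{10})^2\|\mu\|_\infty^2\le18\|\mu\|_\infty^2$. Projection on the full segments can only reduce the total. □

## B ATTAINING THE CONSTANT

Fix $\epsilon_0\in(0,1)$ with $2(1+3\epsilon_0)^5<2+\epsilon$. Put $\kappa_k=0$ for a jump and $\kappa_k=1$ for a hinge.

### B.1 Charts and the pilot

A *chart* specifies $J$, $K$, a set $\mathcal S$ of sign vectors, and a grouping of $\mathcal S$ into pieces. For each boundary $k$ it also specifies a lower piece, a number $b_k>0$, and affine coordinates $(\xi,u)\in\mathbb R^{p-1}\times\mathbb R$. The boxes $B_k=\{\|\xi\|_1\le2,\ |u|\le8\}$ must be disjoint subsets of the cube. The $p$ *anchors* $\xi_0,\dots,\xi_{p-1}$ are the origin and the unit vectors of $\mathbb R^{p-1}$.

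The chart *fits* $f$ if $J$, $K$, the positive-volume sign cells $\mathcal S$, and their grouping are those of $f$, and if for each $k$:

- **(C1)** $h_k$ is a positive multiple of $u-g_k(\xi)$, where $g_k$ is affine and $|g_k|\le1$ at the anchors.
- **(C2)** No other boundary meets $B_k$, and on $B_k$
$$f=f_k^-+\psi_k\cdot(u-g_k(\xi))^{\kappa_k}\,\mathbf 1\{u>g_k(\xi)\}.$$
Here $f_k^-$ is the formula of the lower piece, and $\psi_k$ is affine with $b_k\le|\psi_k|\le(1+\epsilon_0)b_k$.

Every regular $f$ has a fitting chart with $g_k=0$. Center small boxes at points lying on exactly one boundary, using a jump point when $k\le J$. The inequalities can be made strict, so (C1) and (C2) persist under small changes of the parameters in (2).

**Lemma 7** (Pilot)**.** *There is a rule based on the residuals of $n_0$ rows from a common affine fit with the following property. For every regular $f$, it selects one particular fitting chart with probability tending to one as $n_0\to\infty$.*

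*Proof.* Fix $J$, $K$, $\mathcal S$, and the grouping. Regularity, positive cell volume, and inequality of two formulas are open conditions on the parameters. Zero cell volume and equality of two formulas are relatively closed conditions. The parameter set is therefore locally compact, and each point has a compact neighborhood in it fitted by one chart. Countably many such compact sets $\mathcal K_1,\mathcal K_2,\dots$ cover all regular means.

List the monomials as $\phi_1,\phi_2,\dots$. Let $f^\perp$ be $f$ minus its $L^2$ affine projection, and put
$$\mathbf m(f)=\Big(2^{-j}\textstyle\int f^\perp\phi_j\Big)_{j\ge1}\in\ell_1 .$$
This map is continuous in the parameters, and it determines $f$ almost everywhere up to an affine function. Replace each integral by the sample average of residual times monomial. Since $|\phi_j|\le1$, the resulting estimate satisfies $\|\widehat{\mathbf m}-\mathbf m(f)\|_1=O_{\mathbb P}(n_0^{-1/2})$.

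Select the least $j\le n_0$ for which $\widehat{\mathbf m}$ is within $n_0^{-1/4}$ of $\mathbf m(\mathcal K_j)$. These images are compact. With probability tending to one, the selected index is therefore the least $j$ with $\mathbf m(f)\in\mathbf m(\mathcal K_j)$. Adding an affine function preserves fit, so this chart fits a representation of $f$ that is correct almost everywhere. □

### B.2 Specification of the learner

The learner keeps one group for each piece of the selected chart. The $n_0=\lceil\sqrt{\log N}\rceil$ pilot rows join the first group.

**Cores.** Reserve half of the remaining rows. Among them, those in $B_k\cap\{u\le-6\}$ form core $k$ and join the group of its lower piece. Let $\widehat f_k$ be their least-squares fit. By (C1), $|g_k|\le5$ on $B_k$, so the core lies below the boundary. With probability tending to one,
$$\sup_{B_k}|\widehat f_k-f_k^-|\le N^{-2/5}.\tag{3}$$
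The learner never reads $\widehat f_k$ itself. It reads only residuals from it.

**Schedule.** Suppress $k$. Choose a constant integer $w$ such that $W=\sum_{a=1}^wa^{2\kappa}$ satisfies $\sum_{a=1}^{w+4}a^{2\kappa}\le(1+\epsilon_0)W$. Starting from $\delta_1=1$, define
$$n_r=N\delta_r^{2\kappa+1},\qquad M_r=\lceil n_r^{1/(2p+4)}\rceil,\qquad\delta_{r+1}=(w+3)\delta_r/M_r .$$
Run round $r$ as long as $n_r>\sqrt{\log N}$. For large $N$ we have $n_r^{1/2}\le n_{r+1}\le n_r^{1-1/(4p+8)}$. Hence there are $R=O(\log\log N)$ rounds, and the final accuracy $\delta_*=\delta_{R+1}$ satisfies $1\le N\delta_*^{2\kappa+1}\le\sqrt{\log N}$. Moreover,
$$\sum_{r\le R}\log M_r=\log(1/\delta_*)+R\log(w+3)\le\frac{\log N}{2\kappa+1}+O(\log\log N).\tag{4}$$
Divide the unreserved rows by index into nearly equal folds, one for each boundary, round, and anchor. Each fold has at least $cN/\log\log N$ rows.

**One sweep.** Suppress $r$, and let $\widehat g$ be the current affine estimate, initially zero. Put
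$$\rho=\delta/M,\qquad q=\Big\lceil\frac{2(1+3\epsilon_0)^2\log M}{b^2\rho^{2\kappa}W}\Big\rceil .$$
At anchor $\xi_j$, layer $i$ is the set
$$\|\xi-\xi_j\|_1\le\frac1{2M},\qquad(i-1)\rho<u-\widehat g(\xi)\le i\rho,\qquad\text{for }-M-w<i\le M+w+3 .$$
Visit the layers in increasing order. Annex the first $q$ rows of the fold in layer $i$ to the core's group, and query the average $\bar y_i$ of $Y-\widehat f(x)$ over these rows. For $i\ge-M$, form
$$T_i=\sqrt{q/W}\sum_{a=1}^wa^\kappa\,\bar y_{i-w+a}.$$
Stop at the first index $\widehat\imath$ with $|T_{\widehat\imath}|>(1+\epsilon_0)\sqrt{2\log M}$, or at the last layer. After all $p$ sweeps of the round, the new $\widehat g$ interpolates the values $\widehat g(\xi_j)+\widehat\imath\rho$.

**Routing.** Put $C_k=1+2\max\|\xi\|_1$, with the maximum taken over the cube in the coordinates of boundary $k$. For each unassigned row, choose the first $s\in\mathcal S$ that agrees with $\mathbf 1\{u>\widehat g_k(\xi)\}$ for every $k$ such that $|u-\widehat g_k(\xi)|>C_k\delta_{*,k}$. Assign the row to the piece of $s$.

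**Failures.** If any step cannot be completed, or the number of queries would exceed $N^{1/4}$, return a single group.

Each query is linear, vanishes on affine responses, and is supported in one final group. This holds for all data, so the procedure is a residual-query learner.

### B.3 Analysis

**Lemma 8** (One sweep)**.** *Condition on the past. Suppose that the chart fits, that (3) holds, and that $|g-\widehat g|\le\delta$ at all anchors. For large $N$, with probability $1-O(M^{-\epsilon_0^2})$, the new anchor value has error at most $(w+3)\rho$. On the same event, at most $(w+4)q$ annexed rows lie above the boundary, and*
$$\sum_{\text{annexed rows}}(f-f^-)^2(x)\le2(1+3\epsilon_0)^5\log M+C .$$

*Proof. Enough rows.* The fold is independent of the past. A layer has volume at least $c\delta M^{-p}$, and $q\le C\rho^{-2\kappa}\log M$. The ratio of its expected count to $q$ is thus at least
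$$\frac{c\,nM^{-p-2}}{\log M\,\log\log N}\ge n^{1/3}.$$
Here we used $M^{p+2}\le C\sqrt n$ and $n>\sqrt{\log N}$, and the fact, checked next, that the layers lie in the cube. Chernoff's bound shows that all layers contain $q$ rows, except with probability at most $1/M$.

*Geometry.* Put $t=(g-\widehat g)(\xi_j)/\rho\in[-M,M]$ and $i_0=\lfloor t\rfloor$. The partial derivatives of $g-\widehat g$ are at most $2\delta$ in absolute value. On the tube, $g-\widehat g$ therefore differs from $t\rho$ by at most $\rho$. Every point of layer $i$ satisfies
$$(i-i_0-3)\rho<u-g(\xi)\le(i-i_0+1)\rho .\tag{5}$$
For large $M$ this gives $|u-g(\xi)|\le3$. Since $|g|\le2$ on the tube, all layers lie in the box.

*The alarm.* Define $T_i$ for all layers, whether or not they are visited. Given the inputs, $T_i$ is the sum of a signal term, a standard normal variable, and a core error. Since $\rho\ge cN^{-1/(2\kappa+1)}$, we have $q\le CN^{2/3}\log N$. By (3), the core error is at most $\sqrt{qw}\,N^{-2/5}=o(1)$.

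For $i<i_0$, the signal is zero by (5). There are at most $2M$ such tests, and each raises an alarm with probability at most $2M^{-1-\epsilon_0}$.

At $i=i_0+w+3$, layer $i-w+a$ lies more than $a\rho$ above the boundary. Because $\psi$ has constant sign, the signal has magnitude at least
$$\sqrt{qW}\,b\rho^\kappa\ge(1+3\epsilon_0)\sqrt{2\log M}.$$
This test fails to raise an alarm with probability at most $2M^{-\epsilon_0^2}$. Outside these events $i_0\le\widehat\imath\le i_0+w+3$, so $|\widehat\imath-t|\le w+3$.

*Annexed energy.* Only layers $i_0,\dots,i_0+w+3$ contribute. By (5) and (C2), their total is at most
$$q(1+\epsilon_0)^2b^2\rho^{2\kappa}\sum_{a=1}^{w+4}a^{2\kappa}\le(1+\epsilon_0)^3\big\{2(1+3\epsilon_0)^2\log M+b^2W\big\}.\qquad\square$$

*Proof of Theorem 3(a).* Work on the events of Lemma 7 and (3). The number of queries is $n_0+O(N^{1/6}\log\log N)$, which is within the budget. There are $O(\log\log N)$ sweeps, each with $M\ge(\log N)^{1/(4p+8)}$. By induction over rounds and a union bound, all of them satisfy the conclusion of Lemma 8 with probability tending to one.

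Let $\Delta_i$ be $f(x_i)$ minus the value at $x_i$ of the formula of the piece to which row $i$ is assigned. Then $\Lambda(\widehat\pi)\le\|\Delta\|^2$. Pilot rows contribute $O(\sqrt{\log N})$, and core rows contribute zero. By Lemma 8 and (4), the annexed rows contribute at most
$$2(1+3\epsilon_0)^5\sum_k\frac{p\log N}{2\kappa_k+1}+O(\log\log N).$$

For the routed rows, $|\widehat g_k-g_k|\le C_k\delta_{*,k}$ throughout the cube, so the true sign vector is almost surely an available choice. The chosen vector can differ from it only in coordinates with $|h_k(x_i)|\le C\delta_{*,k}$. By (2),
$$\Delta_i^2\le C\sum_k\delta_{*,k}^{2\kappa_k}\,\mathbf 1\{|h_k(x_i)|\le C\delta_{*,k}\}.$$
The right side, summed over all rows, has expectation at most $C\sum_kN\delta_{*,k}^{2\kappa_k+1}=O(\sqrt{\log N})$. Since $\sum_kp/(2\kappa_k+1)=\mathsf d(f)$, the bound on $\Lambda$ follows. If $J+K=0$, then $\Lambda=0$.

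The same counts show that at most $N^{2/3+o(1)}$ rows are misassigned. All $L(f)$ groups are therefore nonempty and satisfy $A_G^{\mathsf T}A_G\succeq cNI$. By Cauchy–Schwarz, each target differs from the true coefficient vector by at most $C\|\Delta\|_1/N\le N^{-2/3+o(1)}$. □

## C THE CONVERSE

### C.1 What coverage forces

Fix the design. Let $\phi_\pi(y)$ be the probability of returning $\pi$ on responses $y$, and put $p_\pi(\mu)=\mathbb E_\mu\phi_\pi(Y)$.

**Lemma 9** (Approximate invariance)**.** *There is $C_\gamma\ge1$ such that every $\gamma$-valid learner satisfies*
$$p_\pi(\mu+v)\le C_\gamma^{\dim V_\pi}\,p_\pi(\mu)\qquad\text{for all }\pi,\ \mu,\text{ and }v\in V_\pi .$$

*Proof.* Each nonzero coefficient estimator is a multiple of $e^{\mathsf T}Y$ for a unit vector $e$, and these vectors span $V_\pi$. It suffices to show that a move along one of them changes $p_\pi$ by a factor of at most $C_\gamma$.

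Let $\varphi$ be the standard normal density. Define
$$\bar\phi(y)=\mathbb E\,\phi_\pi\big(\mu+ye+(I-ee^{\mathsf T})Z\big),\qquad\omega(y)=\big(\mathbf 1\{|y|\le z_{1-\gamma/2}\}-(1-\gamma)\big)\varphi(y).$$
Then $p_\pi(\mu+te)=(\varphi*\bar\phi)(t)$. Validity at the mean $\mu+te$ says that $(\omega*\bar\phi)(t)\ge0$. Put
$$\Psi(y)=-\int_{|y|}^\infty(a-|y|)\,\omega(a)\,da .$$
On $(0,\infty)$, $\omega$ is first positive and then negative, and it integrates to zero. Hence $\Psi'(y)=\int_y^\infty\omega<0$ for $y>0$, and $\Psi'(0)=0$. So $\Psi$ is positive, even, decreasing in $|y|$, and satisfies $\Psi''=-\omega$ in the weak sense.

It follows that $\Psi*\bar\phi$ is concave. It is also bounded, so it equals a constant $c_0$. Since $-\omega\le\varphi$,
$$\Psi(y)\le\int_0^\infty a\,\varphi(|y|+a)\,da\le\varphi(y).$$
In the other direction, let $a_j=\sup_{|y-j|\le1/2}\varphi(y)/\Psi(1/2)$. Then $\varphi(y)\le\sum_{j\in\mathbb Z}a_j\Psi(y-j)$. Convolving both inequalities with $\bar\phi$ gives
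$$c_0\le p_\pi(\mu+te)\le C_\gamma c_0\quad\text{for all }t,\qquad C_\gamma=\sum_ja_j<\infty .\qquad\square$$

*Proof of Theorem 4.* We may assume $2\log(|\Gamma|/m)>E$. Fix $\mu\in\Gamma$, and let $\mathcal A_\mu$ be the set of partitions with $\dim V_\pi\le D$ and lack of fit at most $E$. Write $\nu_\pi=(I-P_\pi)\mu$ and $\mathcal L_\nu=\exp(\nu^{\mathsf T}Y-\|\nu\|^2/2)$.

For $t>1$, Lemma 9 and Hölder's inequality give
$$\mathbb P_\mu(\mathcal A_\mu)\le C_\gamma^D\sum_{\pi\in\mathcal A_\mu}\mathbb E_0[\phi_\pi\mathcal L_{\nu_\pi}]\le C_\gamma^D\,\mathbb P_0(\mathcal A_\mu)^{1-1/t}\Big(\sum_{\pi\in\mathcal A_\mu}\mathbb E_0[\phi_\pi\mathcal L_{\nu_\pi}^t]\Big)^{1/t}.$$
Since $t\mu-t\nu_\pi\in V_\pi$, a second use of Lemma 9 gives
$$\mathbb E_0[\phi_\pi\mathcal L_{\nu_\pi}^t]=e^{t(t-1)\|\nu_\pi\|^2/2}\,p_\pi(t\nu_\pi)\le C_\gamma^De^{t(t-1)E/2}\,p_\pi(t\mu).$$
The probabilities $p_\pi(t\mu)$ sum to at most one. Therefore
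$$\mathbb P_\mu(\mathcal A_\mu)\le C_\gamma^{2D}e^{(t-1)E/2}\,\mathbb P_0(\mathcal A_\mu)^{1-1/t}.$$
By hypothesis, $\sum_{\mu\in\Gamma}\mathbb P_0(\mathcal A_\mu)\le m$. Average over $\Gamma$ using Jensen's inequality, and take $t=\sqrt{2\log(|\Gamma|/m)/E}$. □

### C.2 One partition fits few boundary positions

Take a chart fitting $f$ with $g_k=0$, and normalize $h_k=u$ in the coordinates of boundary $k$. For $\vartheta\in\Theta=[0,\delta_0)^{p(J+K)}$, define $f_\vartheta$ by replacing $h_k$ with $u-g_k(\xi)$, where $g_k(\xi_j)=\vartheta_{kj}$. Choose $\delta_0$ small enough that regularity, (C1), and (C2) hold throughout $\Theta$. Call $(\vartheta_{kj})_j$ the $k$th *block* of $\vartheta$.

**Lemma 10** (Separation)**.** *Fix $D$. There is $c>0$ such that the following holds with probability tending to one over the inputs. For every $k$ and every $\delta\in[\log^2N/N,\delta_0]$, take any $D+1$ parameters whose $k$th blocks are pairwise at sup-distance at least $\delta$. Then no subspace of dimension at most $D$ is within squared distance $cN\delta^{2\kappa_k+1}$ of all their mean vectors.*

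*Proof.* Let $F=\sum_{i=1}^{D+1}a_if_{\vartheta^i}$ with $\max_i|a_i|=1$, and relabel so that $|a_1|=1$. We first prove, uniformly in all these choices, that
$$\sum_{j\le N}F(x_j)^2\ge c_1N\delta^{2\kappa_k+1}.\tag{6}$$

Let $g^i$ describe boundary $k$ under $\vartheta^i$. For $i>1$, the affine function $g^i-g^1$ has magnitude at least $\delta$ at some anchor. For $c_2<1/2$, the set where its magnitude is at most $c_2\delta$ is therefore empty or lies in a slab of relative volume $O(c_2)$ in $\{\|\xi\|_1\le2\}$. Choose $c_2$ so that at least half of all $\xi$ avoid the $D$ slabs.

Fix such a $\xi$, and view $F$ as a function of $y=u-g^1(\xi)$ on $|y|\le c_2\delta$. By (C2), it is an affine function plus $a_1\psi_ky^{\kappa_k}\mathbf 1\{y>0\}$. For $c_2\delta/6<y<c_2\delta/3$, it follows that
$$|F(y)-2F(-y)+F(-3y)|\ge b_ky^{\kappa_k}.$$
At one of these three points, $|F|\ge c_3\delta^{\kappa_k}$. Integrating over $y$ and $\xi$ shows that $\{|F|\ge c_3\delta^{\kappa_k}\}$ has volume at least $c_4\delta$.

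These sets are Boolean combinations of boundedly many half-spaces, so their growth function $\Pi$ is polynomial. For population and empirical measures $\mathsf P$ and $\mathsf P_N$, the relative deviation inequality (Anthony & Shawe-Taylor, 1993) states that
$$\mathbb P\Big\{\sup_A\frac{\mathsf P(A)-\mathsf P_N(A)}{\sqrt{\mathsf P(A)}}>t\Big\}\le4\,\Pi(2N)\,e^{-Nt^2/4}.$$
Take $t^2=c_4\log^2N/(4N)$. With probability tending to one, every set above then contains at least $c_4N\delta/2$ inputs. This proves (6).

Now suppose a subspace of dimension at most $D$ is within squared distance $E$ of all $D+1$ means. Their projections onto it are linearly dependent. The corresponding combination $F$, normalized as above, has squared norm at most $(D+1)^2E$. By (6), $E\ge c_1(D+1)^{-2}N\delta^{2\kappa_k+1}$. □

*Proof of Theorem 3(b).* Put $D=\bar L(p+1)$, $E=(2-\epsilon)\mathsf d(f)\log N$, and
$$\delta_k=\delta_0\Big/\big\lfloor\delta_0(N/\log^2N)^{1/(2\kappa_k+1)}\big\rfloor .$$
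Consider any shifted grid in $\Theta$ with mesh $\delta_k$ in the $p$ coordinates of block $k$. It has $N^{\mathsf d(f)-o(1)}$ points.

For large $N$, $cN\delta_k^{2\kappa_k+1}\ge c\log^2N>E$. Work on the event of Lemma 10, and fix a partition with $\dim V_\pi\le D$. Among the grid points where its lack of fit is at most $E$, each block takes at most $D$ values. There are thus at most $m=D^{J+K}$ such points.

Theorem 4, with the means indexed by the grid, bounds the average success probability by $N^{-c}$, uniformly in the shift. Averaging over a uniform shift gives the uniform law on $\Theta$. □

*Proof of Proposition 5.* Let $D=\bar L(p+1)$. Take $4D$ parameters that differ only in one coordinate of block $k$, with spacing $\delta$.

For a jump, any two of the mean functions have squared $L^2$ distance at most $C\delta$. For a hinge, their uniform distance is at most $C\delta$. The Kullback–Leibler divergence between the laws of the learner's data is accordingly at most $Cn_D\delta$ or $Cn_D\delta^2$. By the chain rule, the second bound allows adaptive inputs. For fission the divergence is $\tfrac12n_D\|f_\vartheta-f_{\vartheta'}\|_{L^2}^2$, which obeys the same bounds.

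Take $\delta=c_5/n_D$ or $\delta=c_5/\sqrt{n_D}$, respectively, with $c_5$ small. Pinsker's inequality makes all total variation distances at most $1/8$. On the event of Lemma 10, any output has lack of fit below $cN\delta^{2\kappa_k+1}$ for at most $D$ of the $4D$ means. The average probability of such a fit is therefore at most $1/4+1/8+o(1)$. □

## D CERTIFICATION AFTER LEARNING

*Proof of Corollary 6. False certification.* By Lemma 1, the event $\|UZ\|^2\le\chi^2_{Q,1-\alpha/2}$ has probability at least $1-\alpha/2$. For fixed $\mu$, it is determined by the queries and answers. On this event,
$$\|U_G\mu\|\le\|U_GY\|+\sqrt{\chi^2_{Q,1-\alpha/2}}\qquad\text{for every }G\in\widehat\pi .$$
Since $|G|\eta_G^2=\|U_G\mu\|^2+\|F_G\mu\|^2$, every group with $\eta_G\ge\tau$ then has $\|F_G\mu\|^2\ge b_G$.

Given the queries and answers, $\|F_GY\|^2$ has law $\chi^2_{\operatorname{rank}F_G}(\|F_G\mu\|^2)$, which increases stochastically with its noncentrality. Each inadequate group is thus reported with conditional probability at most $\alpha/(2|\widehat\pi|)$. A union bound gives total error at most $\alpha$.

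*Coverage.* Given the queries and answers, the reporting pattern depends only on the vectors $F_GY$. Their projectors and $P_{\widehat\pi}$ have mutually orthogonal ranges inside the range of $I-U$. By Lemma 1, $P_{\widehat\pi}Z$ is conditionally independent of the pattern and keeps its Gaussian law.

*Power.* For the learner of Theorem 3(a), $\|U_GY\|\le\sqrt{\Lambda(\widehat\pi)}+\|UZ\|=O_{\mathbb P}(N^{1/8})$, and $|G|\ge cN$ with probability tending to one. Hence $b_G/\sqrt N\to\infty$ in probability. By Chebyshev's inequality, the statistic is $\operatorname{rank}F_G+O_{\mathbb P}(\sqrt N)$, while its cutoff is at least $\operatorname{rank}F_G+b_G-C\sqrt{N+b_G}$. All $L(f)$ groups therefore pass with probability tending to one. □
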